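# Simultaneous Inference of Covariances beyond the Cube-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest empirical likelihood ratio among the covariances of $m$ variables observed $n$ times. Suppose the variables have $q\ge 8$ moments and that, outside a sparse exceptional set, their products have correlations at most $\rho$, where $1/\log m\lesssim\rho\to0$. We prove that the maximum is approximated in distribution by the corresponding Gaussian maximum when
$$\rho^{(q-6)/(q-4)}(\log m)^{3/2}=o(\sqrt n),$$
and that the order of this condition is sharp. The admissible $\log m$ thus grows from $n^{1/3}$ to $n^{1-4/q}$ as the dependence weakens. No symmetry is assumed, and the limit need not be Gumbel. A permutation method gives asymptotically exact simultaneous confidence intervals in the whole range.

*Keywords:* covariance matrix, empirical likelihood, Gaussian approximation, maximal deviation, strong dependence.

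## 1. Introduction

Consider an $n\times m$ matrix $(X_{ki})$ whose rows are independent copies of a vector $(X_1,\dots,X_m)$ with unknown mean and covariance matrix $(\sigma_{ij})$. To give simultaneous confidence intervals for the $\sigma_{ij}$, or to test their structure, one needs the distribution of a maximum of about $m^2/2$ dependent statistics. Two things limit such a theory: the size of $m$ and the strength of the dependence.

Jiang (2004) and Cai and Jiang (2011) obtained Gumbel limits for independent entries, and the latter also treated banded Gaussian rows. Xiao and Wu (2011) imposed conditions only on the correlations between the products of centered variables. Let $\tau_{ij}$ be the variance of such a product, and let $\hat\sigma_{ij}$, $\hat\tau_{ij}$ be the sample versions.

**Theorem 1** (Xiao and Wu, 2011). *Let the $X_i$ be standardized, with $\mathbb E\exp(c|X_i|^p)$ bounded for some $c>0$ and $0<p\le4$, and let the $\tau_{ij}$ be bounded away from zero. Suppose the absolute correlations between distinct products are bounded away from one, and that the $k_n$th largest of those involving any given product is uniformly $o(1/\log k_n)$ whenever $k_n\to\infty$. If $\log m=o(n^{p/(4+2p)})$, then*
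$$P\Big(\max_{i<j}\frac{n(\hat\sigma_{ij}-\sigma_{ij})^2}{\hat\tau_{ij}}-4\log m+\log\log m+\log(8\pi)\le y\Big)\to\exp(-e^{-y/2}).$$

Under stronger dependence the Gumbel law fails; see Fan and Jiang (2019). Following Chernozhukov, Chetverikov and Kato (2013), one then compares with a Gaussian maximum having the same correlations. The reach of this comparison for sums is now known. It is $\log m=o(n^{1/3})$ for bounded summands (Chernozhukov, Chetverikov, Kato and Koike, 2026). It is the same for Studentized sums with three or more moments and correlations bounded away from one (Chernozhukov and Chetverikov, 2026; Su and Zhao, 2026).

Weak dependence does not enlarge this range, because skewness already destroys the approximation for independent coordinates. Larger ranges have been obtained from extra structure. Cai and Jiang (2012) use independent spherical columns. Das (2026) reaches $o(n^{1/2})$ under spectral bounds when all joint third moments vanish. The higher order corrections of Jirak and Peer (2027) concern polynomial dimensions and weak dependence.

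We show that the cube-root barrier can be passed by replacing Studentization with the empirical likelihood ratio of Owen (1990). The admissible dimension is then governed by the size of the correlations, and we find the exact order of the trade-off. Chang, Tang and Wu (2013) used coordinatewise empirical likelihood for screening, which requires tail bounds rather than the distribution of the maximum.

Section 2 states the main result and its sharpness. Section 3 gives examples, and Section 4 treats critical values and tests. The proofs are in Section 5, with auxiliary results in Section 6.

## 2. Main result

The population may depend on $n$. Our statistic is invariant under changes of location and scale, so we take $\mathbb EX_i=0$ and $\mathbb EX_i^2=1$. The procedure does not use this knowledge.

For positive weights $w_1,\dots,w_n$ with sum $n$, let $\hat\sigma_{ij}(w)$ be the covariance of columns $i$ and $j$ when row $k$ has probability $w_k/n$. Let $\mathcal I_n$ be any set of pairs $i\le j$ with cardinality $s\to\infty$, and write $L=\log s$. Define
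$$\ell_{ij}(\sigma)=\inf\Big\{-\sum_{k=1}^n\log w_k:\ \hat\sigma_{ij}(w)=\sigma\Big\},\qquad T_n=\max_{(i,j)\in\mathcal I_n}\sqrt{2\ell_{ij}(\sigma_{ij})},$$
with $\inf\emptyset=\infty$.

For $\alpha=(i,j)$ put $Y_\alpha=(X_iX_j-\sigma_{ij})/\sqrt{\tau_{ij}}$ and $\rho_{\alpha\alpha'}=\mathbb EY_\alpha Y_{\alpha'}$. Let $(G_\alpha)$ be a centered Gaussian vector with covariances $\rho_{\alpha\alpha'}$. We use three conditions.

**(C1)** For some $q\in[8,\infty)$, the moments $\mathbb E|X_i|^q$ are uniformly bounded. The $\tau_\alpha$, $\alpha\in\mathcal I_n$, are bounded away from zero.

**(C2)** There are $\epsilon>0$ and a sequence with $1/L\le\rho_n\to0$ such that
$$\sum_{\alpha\ne\alpha':\ |\rho_{\alpha\alpha'}|>\rho_n}s^{-2/(1+|\rho_{\alpha\alpha'}|)}=O(s^{-\epsilon}).$$

**(C3)** $\Delta_n:=\rho_n^{(q-6)/(q-4)}L^{3/2}/\sqrt n\to0$.

Condition (C2) places no restriction on the pattern of correlations below $\rho_n$, and it allows a sparse set of larger ones. The Gumbel theory corresponds to $\rho_n=1/L$, whereas here $\rho_n$ may vanish arbitrarily slowly.

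**Theorem 2.** *Under (C1)–(C3),*
$$\sup_x\Big|P(T_n\le x)-P\big(\max_{\alpha\in\mathcal I_n}|G_\alpha|\le x\big)\Big|\to0.\tag{1}$$

The next theorem shows that (C3) gives the correct order of the admissible correlation, for every dimension in the range $\log m=o(n^{1-4/q})$.

**Theorem 3.** *Let $q\ge8$, $\mathcal I_n=\{(1,j):2\le j\le m\}$ and $\log m=o(n^{1-4/q})$. Suppose $\rho_n\to0$ and $\Delta_n\to\infty$. Then there are populations satisfying (C1), with $|\rho_{\alpha\alpha'}|\le\rho_n$ for all $\alpha\ne\alpha'$, and levels $x_n$ such that*
$$P\big(\max|G_\alpha|\le x_n\big)\to1\qquad\text{and}\qquad P(T_n\le x_n)\to0.$$

**Remark 1.** Near the level $x$, the likelihood ratio behaves like $\prod_k(1+\theta Y_{k\alpha})$ with $\theta\approx\pm x/\sqrt n$. This product has mean one under every law, which is the dual likelihood property of Mykland (1995). It removes the skewness of a single coordinate. The remaining third order terms involve averages of several $Y_\alpha$. An average with variance $\rho_n$ and bounded moment of order $q/2$ has third moment $O(\rho_n^{(q-6)/(q-4)})$, which explains (C3).

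**Remark 2.** Theorem 3 concerns the statistic $T_n$, and is not a lower bound for all procedures. Theorem 2 does not cover factors of fixed strength, for which $\rho_n$ does not vanish.

## 3. Examples

In this section $\mathcal I_n$ consists of all pairs $i<j$, so that $L\sim2\log m$.

### 3.1. Weak dependence

Assume (C1) and the correlation conditions of Theorem 1. For every $\delta>0$, each $\alpha$ eventually has at most $s^\delta$ partners with $|\rho_{\alpha\alpha'}|>1/L$. Taking $\delta$ small gives (C2) with $\rho_n=1/L$. By Theorem 2 and Lemmas 7 and 9 of Xiao and Wu (2011), $T_n^2$ has the Gumbel limit of Theorem 1 whenever $\log m=o(n^{1-4/q})$. With finitely many moments, their result for the Studentized maximum requires $m$ to be polynomial in $n$.

### 3.2. Stationary processes with very long memory

Let $(X_i)$ be a stationary Gaussian sequence with $|\sigma_{ij}|\le C\{\log(2+|i-j|)\}^{-\nu}$, where $0<\nu\le1/2$. Here
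$$\operatorname{Cov}(X_iX_j,X_kX_l)=\sigma_{ik}\sigma_{jl}+\sigma_{il}\sigma_{jk}.$$
Call a lag short if it is at most $m^\delta$. There are three cases.

- If none of the four lags is short, the correlation is $O(L^{-2\nu})$.
- If both lags in one term are short, the correlation is bounded away from one (Xiao and Wu, 2011, Lemma 4). There are $O(m^{2+2\delta})$ such quadruples.
- The other $O(m^{3+\delta})$ quadruples have correlation $O(L^{-\nu})$.

For small $\delta$, (C2) therefore holds with $\rho_n\asymp L^{-2\nu}$. Taking $q$ large gives (1) whenever $\log m\le n^c$ with $c<1/(3-4\nu)$. This exponent increases from $1/3$ to $1$ with $\nu$.

### 3.3. A weak common factor

Let $X_i=\sqrt\varrho\,\varepsilon_0+\sqrt{1-\varrho}\,\varepsilon_i$, where $\varrho\to0$ and the $\varepsilon_i$ are independent and standardized with bounded $q$th moments. They may be skewed. Disjoint pairs have correlation $O(\varrho^2)$, and the $O(m^3)$ overlapping ones have correlation $O(\varrho)$. So (C2) holds with $\rho_n\asymp\max(\varrho^2,1/L)$.

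For Gaussian data, Fan and Jiang (2019) found that the Gumbel limit breaks down at $\varrho\asymp(\log m)^{-1/2}$. At this strength (1) still holds throughout $\log m=o(n^{1-4/q})$.

## 4. Testing for covariance structures

### 4.1. Critical values

Group the rows into $\lfloor n/2\rfloor$ pairs. Order each pair by an independent coin toss, and call the result $(X'_k,X''_k)$. Give each pair one weight, the weights summing to $\lfloor n/2\rfloor$. Define $\ell^*_{ij}$ like $\ell_{ij}$, under the constraint that $(X'_{ki},X'_{kj})$ and $(X''_{ki},X''_{kj})$ have equal weighted covariances.

Let $\hat x$ be the conditional $(1-\gamma)$-quantile of $T_n^*=\max_{\mathcal I_n}\sqrt{2\ell^*_{ij}}$ given the data, where $0<\gamma<1$. Form the intervals
$$\mathcal C_{ij}=\{\sigma:2\ell_{ij}(\sigma)\le\hat x^2\}.$$

**Theorem 4.** *Under (C1)–(C3), $P(\sigma_{ij}\in\mathcal C_{ij}\text{ for all }(i,j)\in\mathcal I_n)\to1-\gamma$.*

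Neither $q$ nor $\rho_n$ enters the procedure.

### 4.2. Bandedness and stationarity

To test that $\sigma_{ij}=0$ for $j-i>B$, take $\mathcal I_n$ to be this set of pairs and reject if some $\mathcal C_{ij}$ excludes zero. Under (C1)–(C3) the size tends to $\gamma$. A fully specified covariance matrix is tested in the same way.

To test stationarity, reject if the intervals on some diagonal have no common point. The limiting size is at most $\gamma$.

## 5. Proof

We write $\rho=\rho_n$. Estimates hold for large $n$, uniformly in all indices, and $c,C$ denote positive constants.

### 5.1. Smooth functions of means: an intermediate step

Let $(Z_{k\alpha})_{\alpha\in\mathcal I_n}$, $1\le k\le n$, be i.i.d. arrays of centered vectors of fixed dimension. Assume $\mathbb E|Z_{k\alpha}|^r\le K$ for some $r\ge4$. Assume the first coordinates $Y_{k\alpha}$ have variance one and correlations $\rho_{\alpha\alpha'}$. Let $f_\alpha$ be continuous, with $|f_\alpha(z)-z_1|\le K|z|^2$ for $|z|\le1/K$. Put $\phi(w)=w-1-\log w$ and
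$$\ell_\alpha=\inf\Big\{\sum_k\phi(w_k):\ w_k>0,\ f_\alpha\Big(\frac{\sum_kw_kZ_{k\alpha}}{\sum_kw_k}\Big)=0\Big\}.$$
Minimizing over the scale of $w$ gives $\sum w_k=n$, so $\ell_\alpha$ is the empirical log-likelihood ratio.

**Theorem 5.** *If (C2) and (C3) hold with $q=2r$, then (1) holds for $T_n=\max_\alpha\sqrt{2\ell_\alpha}$.*

Theorem 2 is the case $Z_\alpha=(Y_\alpha,X_i,X_j)$ and $f_\alpha(z)=z_1-z_2z_3/\sqrt{\tau_\alpha}$.

*Proof of Theorem 4.* Theorem 5 applies to $T_n^*$ with
$$Z_\alpha=\big((Y'_\alpha-Y''_\alpha)/\sqrt2,\,X_i',X_j',X_i'',X_j''\big),\qquad f_\alpha(z)=z_1-\frac{z_2z_3-z_4z_5}{\sqrt{2\tau_\alpha}}.$$
It also applies to the $2s$ statistics obtained from two independent sets of tosses. The two groups of first coordinates are then mutually uncorrelated.

Let $\Psi$ be the distribution function of $\max|G_\alpha|$. The first two moments of $P(T_n^*\le x\mid\text{data})$ are thus $\Psi(x)+o(1)$ and $\Psi(x)^2+o(1)$, uniformly in $x$. As $\Psi$ is continuous, $\Psi(\hat x)\to1-\gamma$ in probability. Theorem 2 completes the proof. ∎

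### 5.2. Proof of Theorem 5

*Step 1: Levels and truncation.* Write $\bar\Phi$ for the normal tail, and define $\bar x(s)$ by $s\bar\Phi(\bar x(s))=1$. By Lemma 8 and monotonicity, it suffices to treat an arbitrary sequence $x=\bar x(s)+O(\rho\sqrt L)$. Put
$$t=x^2/2,\qquad\theta=x/\sqrt n,\qquad b=\rho^{-1/(r-2)}\to\infty.$$
Then $\Delta_n\asymp\rho x^2b\theta$. Hence $b\theta\to0$, and
$$x^2\sim2L,\qquad se^{-t}\le xe^{C\rho L},\qquad\rho L\theta\to0,\qquad n\theta^r=\rho x^2(b\theta)^{r-2}\to0.\tag{2}$$
Choose $\omega\to\infty$ so slowly that
$$\eta:=\omega\theta n^{1/r}\to0\qquad\text{and}\qquad\omega^2\theta(\rho L+\log x)\to0.$$

Call $Z_{k\alpha}$ *large* if $\theta|Z_{k\alpha}|>\eta$. Let $\bar Z_{k\alpha}$ and $\bar Y_{k\alpha}$ be the variables with large observations replaced by zero. The moment bound gives
$$nP(Z_{k\alpha}\text{ is large})\to0,\qquad\theta|\mathbb E\bar Z_{k\alpha}|+\theta^2\mathbb E|Z_{k\alpha}-\bar Z_{k\alpha}|^2\le\eta/n.$$

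We use signed indices $a=(\alpha,\pm)$, with $G_a=\pm G_\alpha$ and $\rho_{aa'}=\mathbb EG_aG_{a'}$. Define
$$y_{ka}=\pm\kappa_a\theta\bar Y_{k\alpha},\qquad W_{ka}=\log(1+y_{ka}),\qquad S_a=\sum_kW_{ka}.$$
Here $\kappa_a$ is chosen so that $\mathbb E(1+y_{ka})W_{ka}=\theta^2/2$. Taylor's formula and the intermediate value theorem give such a $\kappa_a=1+O(\theta+\eta/x^2)$.

Dropping $k$, we have $|Y_\alpha Y_{\alpha'}-\bar Y_\alpha\bar Y_{\alpha'}|\le|Z_\alpha-\bar Z_\alpha|^2+|Z_{\alpha'}-\bar Z_{\alpha'}|^2$. Therefore
$$\begin{gathered}|y_a|\le C\eta,\qquad\|y_a\|_r\le C\theta,\qquad\mathbb Ey_a=O(\eta/n),\\ \mathbb E(1+y_a)W_a=\theta^2/2+O(\eta/n),\\ \mathbb Ey_ay_{a'}=\theta^2\rho_{aa'}\{1+O(\theta)\}+O(\eta/n).\end{gathered}\tag{3}$$

*Step 2: Effect of optimizing the weights.* Of the growth conditions, this step uses only (2). Set
$$N_a=\theta\sum_k\frac{\bar Z_{k\alpha}}{1+y_{ka}},\qquad R_a=\sum_k\Big(W_{ka}-\frac{y_{ka}}{1+y_{ka}}\Big),\qquad\Xi_a=\frac{\theta|N_a|^2+(R_a-t)^2}{x^2}.$$
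Let $o_{k\alpha}=C_1+\log(1+\theta|Z_{k\alpha}|)$ if $Z_{k\alpha}$ is large, and $o_{k\alpha}=0$ otherwise. The constant $C_1$ is fixed in Lemma 7. Put $O_a=\sum_ko_{k\alpha}$. Since $r\ge4$ and $n\theta^r\to0$,
$$n\,\mathbb E[e^{4o_{k\alpha}};\ Z_{k\alpha}\text{ is large}]\to0.\tag{4}$$

Let $j$ count the large observations for $\alpha$, and let $\mathcal G_\alpha$ be the event
$$\Big|\sum_k\bar Z_{k\alpha}\Big|\le C_0n\theta,\quad\sum_k|\bar Z_{k\alpha}|^2\le C_0n,\quad\Big|\sum_k\bar Y_{k\alpha}^2-n\Big|\le C_0\eta n,\quad j\le\frac{x^2}{\sqrt{\log x}}.$$
Apply Bernstein's inequality to $\theta\bar Z$, $\theta^2|\bar Z|^2/\eta$ and $\theta^2\bar Y^2/\eta$, and note that $P(j\ge i)\le1/i!$. For large $C_0$ this gives $P(\mathcal G_\alpha^c)\le Ce^{-x^2}=o(1/s)$. On $\mathcal G_\alpha$,
$$|S_a|+|N_a|\le Cx^2,\qquad|R_a-t|\le C\eta x^2.$$

Let $Q$ be the law with i.i.d. rows and density proportional to $e^{S_a+3O_a}$. By (3) and (4), its normalizing constant tends to one. Under $Q$, both $N_a$ and $R_a-t$ have mean $o(1)$. The summands of $N_a$ are $O(\eta)$, with total variance $O(x^2)$. Those of $R_a$ are $O(\eta^2)$, with total variance $O(\theta^2x^2)$. Also $x/\eta^2\ge1/(\omega^2\theta)$, because $r\ge4$.

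Bernstein's inequality and the bounds on $\mathcal G_\alpha$ now give, for $z$ bounded away from zero,
$$Q(\Xi_a\ge z,\ \mathcal G_\alpha)\le C\exp\{-cz/\eta-c/(\omega^2\theta)\}.$$
Hence, for fixed $C_2$ and $\varepsilon>0$,
$$\begin{aligned}&\sum_aP(S_a+3O_a+C_2\Xi_a\ge t,\ C_2\Xi_a>\varepsilon,\ \mathcal G_\alpha)\\&\qquad\le2e^{-t}\sum_a\mathbb E_Q[e^{C_2\Xi_a};\ C_2\Xi_a>\varepsilon,\ \mathcal G_\alpha]\le Cxe^{C\rho L-c/(\omega^2\theta)}\to0.\end{aligned}$$
By Lemma 7, the following implications hold with probability tending to one:
$$T_n>x\ \Rightarrow\ \max_a(S_a+3O_a)\ge t-\varepsilon,\qquad\max_{a:O_a=0}S_a>t+\varepsilon\ \Rightarrow\ T_n>x.\tag{5}$$

*Step 3: Effect of large observations.* The expected number of exceedances can be of order $e^{c\rho L}$, so a union bound is not available here. We use the following proposition, which is proved in Section 5.3.

**Proposition 6.** *Let $M=\max_aS_a$ and $\Lambda=\sum_ae^{4(S_a-t)/3}$.*

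(i) *For each fixed $v>-1$, $P(M\le t+v)-P(\max|G_\alpha|\le x+v/x)\to0$.*

(ii) *$\frac34\log\Lambda\le(M-t)_++O_P(1)$.*

Put $\Lambda^+=\sum_ae^{4(S_a-t)/3+4O_a}$, and insert the factors $e^{4o_{k\alpha}}$ one row at a time. Before row $k$ is treated, the normalized terms of the sum are at most twice those computed without row $k$. The latter are independent of that row. Using $\log(1+z)\le z$ and (4), we get $\mathbb E\log(\Lambda^+/\Lambda)\to0$.

The same comparison shows that the share of $\Lambda$ carried by $\{a:O_a>0\}$ has mean at most $2n\max_\alpha P(Z_{1\alpha}\text{ is large})\to0$. Thus
$$\sum_{a:O_a>0}e^{4(S_a+3O_a-t)/3}=o_P(\Lambda).$$
By (ii), with probability tending to one, every $a$ with $O_a>0$ has $S_a+3O_a\le\max(M,t)-1$. For $\varepsilon<1$, (5) then yields
$$P(M<t-\varepsilon)-o(1)\le P(T_n\le x)\le P(M\le t+\varepsilon)+o(1).$$
Apply (i) and the anti-concentration bound (15), and let $\varepsilon\downarrow0$. ∎

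### 5.3. Proof of Proposition 6

We replace the rows one at a time in a smoothed maximum, as in Chatterjee (2005). The usual error is $n\theta^3$, which diverges here. We therefore integrate out a short block of rows to widen the smoothing kernel, and deform the kernel at each step so that the main error has a known sign. Related devices are the small Gaussian perturbation of Biskup and Louidor (2016) and the comparison arguments for uncertain volatility in Peng (2019).

A *Gaussian row* is a copy of $(\theta G_a-\theta^2/2)_a$. The sum of $n$ such rows has the law of $S^G=(xG_a-t)_a$.

Let $\mathcal B$ be the set of pairs $a\ne a'$ with $|\rho_{aa'}|>\rho$. For such a pair put $h=1/(1+\max(\rho_{aa'},0))$. Both original and Gaussian rows satisfy
$$\mathbb Ee^{h(W_a+W_{a'})}=1+\theta^2\{h(h-1)+h^2\rho_{aa'}+o(1)\}.$$
Let $S'$ be a sum of $(1+o(1))n$ independent rows of these kinds. By (C2), for some $\epsilon_0>0$,
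$$\sum_{\mathcal B}\mathbb Ee^{h(S'_a+S'_{a'}-2t)}\le\sum_{\mathcal B}e^{-hx^2+o(x^2)}\le s^{-\epsilon_0}.\tag{6}$$

*Step 1: The smoothing kernel.* Fix $u\in(0,3/4]$ and $\varpi\in(0,1/4]$. Constants in Steps 1–4 may depend on them. With $\mathcal N$ standard normal, define
$$\psi_0(w)=\frac{\varpi e^{-w}}{1+e^{-w/u}},\qquad\psi(w)=\mathbb E\psi_0(w+\sqrt V\mathcal N),\qquad g(z)=Ae^z\psi(z+\mu).$$
The parameters will always satisfy $1/2\le A\le2$, $V\ge u^2/2$ and $\mu\ge0.4V$. Below, $\psi$ and its derivatives are evaluated at $w=z+\mu$. Put
$$\mathcal E=\frac{\psi''}{\psi}+\frac2V=\frac{\mathbb E[(\mathcal N^2+1)\psi_0(w+\sqrt V\mathcal N)]}{V\psi}.$$
Since $|\psi_0'|+|\psi_0''|\le C\psi_0$, Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$(\psi'/\psi)^2+1/V\le\mathcal E\le C,\qquad|\psi''|+|\psi'''|+|\psi''''|\le C\mathcal E\psi.\tag{7}$$
The derivatives of $\log\mathcal E$ in $w$ and $V$ are also bounded.

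Let $g_0(w)=e^w\psi_0(w)$, a multiple of the logistic distribution function. Then
$$g(z)=Ae^{V/2-\mu}\,\mathbb Eg_0(z+\mu-V+\sqrt V\mathcal N).\tag{8}$$
Hence $0<g'\le g/u$ and $|g''|+|g'''|\le Cg'$.

We cap $g$ by setting $p=\chi(g)$, where $\chi(0)=0$ and $\chi'(w)=\{1+(8w-2)_+^4\}^{-1}$. The function $\chi$ is concave, is less than $1/2$, and equals the identity on $[0,1/4]$. Moreover $|w\chi''|+|w^2\chi'''|\le C\chi'$. It follows that
$$0<p'\le p/u,\qquad|p''|+|p'''|\le Cp',\qquad p(z)\le\min(1/2,\,2e^z).$$

If $w\le V/4$, then $g\le2e^{-V/8}$. Next, $\psi$ is log-concave, and $\psi(0)\ge c/\sqrt V$ for $V\ge1$. Also $\psi(V/4)\le e^{-V/32}$, because $\psi_0(w)\le e^{-w/4}$. Therefore
$$\psi'/\psi\le-1/10\qquad\text{if }w>V/4\text{ and }V\text{ is large}.\tag{9}$$

Call $z$ *regular* if $\mathcal E\le c_0$, for a small constant $c_0$. By (7) and (9), at a regular point
$$g\le2e^{-V/8}\le1/8,\qquad g'\ge g/2,$$
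and $p=g$ within distance $C\eta$. At every point,
$$|p''-p'|\le Cp'\sqrt{\mathcal E}.\tag{10}$$
At regular points this follows from $g''-g'=Ae^z(\psi''+\psi')$. At other points it follows from $\mathcal E>c_0$.

*Step 2: One row.* For a vector $z=(z_a)$ define
$$F(z)=\prod_a\{1-p(z_a)\},\qquad d_a=\frac{p'(z_a)}{1-p(z_a)},$$
$$D=\sum_ad_a,\qquad H=\sum_ad_a\mathcal E_a,\qquad B=\sum_{\mathcal B}d_ad_{a'},$$
where $\mathcal E_a$ is the value of $\mathcal E$ at $z_a$. Then $D/V\le H\le CD$ and $D\le C\log(1/F)$. Regular points have $d_a\le C/V^2$, and the remaining $d_a$ sum to at most $CH$. Hence
$$\sum d_a^2\le CH,\qquad D\sum d_a^2\le C(1+D)H^2.\tag{11}$$

Let $W$ be any random vector for which $y_a=e^{W_a}-1$ satisfies (3). We also allow (3) to hold with the identity matrix in place of $(\rho_{aa'})$. Put
$$\mathcal AF=-\frac F2\sum_a\frac{p''(z_a)-p'(z_a)}{1-p(z_a)}+\frac F2\sum_{a\ne a'}\rho_{aa'}d_ad_{a'},$$
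omitting the second sum in the identity case. We claim that
$$|\mathbb EF(z+W)-F-\theta^2\mathcal AF|\le CFe^{C\eta D}(1+D)^2\Big\{\theta^3H+\frac{\Delta_n+\eta}nD+\theta^2B\Big\}.\tag{12}$$

Write $F(z+W)=F(z)\prod_a(1-\delta_a)$, where $\delta_a=\{p(z_a+W_a)-p(z_a)\}/\{1-p(z_a)\}$. By (10),
$$\delta_a=d_ay_a+e_a,\qquad|e_a|\le Cd_a\sqrt{\mathcal E_a}\,y_a^2.$$
Put $P_1=\sum\delta_a$ and $P_2=\sum\delta_a^2$. Taylor's formula for $\nu\mapsto\prod(1-\nu\delta_a)$ gives
$$\prod_a(1-\delta_a)=1-P_1+\tfrac12(P_1^2-P_2)+O\big(e^{C\eta D}\{|P_1|^3+P_2^{3/2}\}\big).$$

For the linear term, we have
$$\mathbb Ep(z_a+W_a)-p=\tfrac12\theta^2(p''-p')+O\big(p'\{\theta^3\mathcal E_a+\eta/n\}\big).$$
At a point that is not regular, this is Taylor's formula in $y_a$. At a regular point, expand $Ae^{z_a}\mathbb E[(1+y_a)\psi(w+W_a)]$ and use (3) and (7). The choice of $\kappa_a$ matters here: no error of order $\theta^3$ multiplies $\psi$ or $\psi'$.

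For the other terms, put $P_0=\sum d_ay_a$. By (3) and Minkowski's inequality,
$$\mathbb EP_0^2\le C\theta^2\Big(\rho D^2+B+\sum d_a^2\Big),\qquad\|P_0\|_r\le C\theta D,\qquad\mathbb E\Big(\sum e_a\Big)^2\le C\theta^4DH.$$
Using $|P_0\sum e_a|\le\theta P_0^2+\theta^{-1}(\sum e_a)^2$ and (11), we obtain
$$\mathbb E(P_1^2-P_2)=\theta^2\sum_{a\ne a'}\rho_{aa'}d_ad_{a'}+O\big(\theta^3\{\rho D^2+B+(1+D)H\}+\eta D^2/n\big).$$

Let $\iota=(r-3)/(r-2)\ge1/2$, so that $\rho^{\iota-1}=b$. Hölder's inequality between the second and $r$th moments, followed by (11), gives
$$\begin{aligned}\mathbb E|P_0|^3&\le C\theta^3D^3\Big(\rho+\frac B{D^2}+\frac{\sum d_a^2}{D^2}\Big)^\iota\\&\le C\theta^3\{b\rho D^3+bDB+(1+D)^2H\}.\end{aligned}$$
Finally, $\mathbb E|\sum e_a|^3\le C\theta^4D^2H$ and $\mathbb EP_2^{3/2}\le C\theta^3DH$. Since $nb\rho\theta^3\asymp\Delta_n$ and $b\theta\le1$, (12) follows.

Fix $\delta=1/\{16(r-2)\}$. Separating the cases $F\ge\rho^2$ and $F<\rho^2$ gives
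$$Fe^{C\eta D}(1+D)^2\le CF^{1-\delta}\le Cb^{1/4}F^{1+\delta}+C\rho F^{1/4}.$$
The right side of (12) is therefore at most
$$Cb^{1/4}\theta^3F^{1+\delta}H+\mathcal R,\qquad\mathcal R=C\frac{\Delta_n+\eta}nF^{1/4}D+C\theta^2B.\tag{13}$$

*Step 3: Two monotone replacement schemes.* Along the path $V_\nu=V+2\nu$, $A_\nu=AV_\nu/V$, we have $\partial_\nu g=\mathcal Eg$. Let $F_\pm$ be the function $F$ at $\nu=\pm\lambda$, where $\lambda=b^{1/3}\theta^3$.

Along this path, and within distance $C\eta$ of $z_a$, the quantities $\chi'(g)g$ and $\mathcal E$ change by bounded factors, and $p$ changes by a factor $1+o(1)$. Since $\chi'(g)g\ge up'$, we get
$$\pm\{F(z+W')-F_\pm(z+W')\}\ge c\lambda F(z)^{1+\delta}H(z)\qquad\text{if }\max_a|W'_a|\le C\eta.$$
As $b\to\infty$, this dominates the first term in (13). So for two rows $W,W'$ satisfying (3),
$$\mathbb EF_+(z+W')-2\mathcal R\le\mathbb EF(z+W)\le\mathbb EF_-(z+W')+2\mathcal R.\tag{14}$$
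If $W'$ has identity correlation instead, we add $\theta^2(\rho FD^2+B)$ to the error.

We apply (14) at $z-v$, where the scalar $v$ is subtracted from each coordinate, and integrate the errors over $v>-1$. Note that $\partial_vF(z-v)=FD$, so that $\int F^{1/4}D\,dv\le4$.

A Gaussian row, correlated or independent, satisfies (3) once its coordinates exceeding $\eta$ in absolute value are set to zero. To bound the cost of this change, observe that for any vector $J$,
$$\int|F(z+J-v)-F(z-v)|\,dv\le C\sum_a|J_a|e^{C|J_a|}\int(Fd_a)(z-v)\,dv.$$
For the positive part of $J$, use $1-\prod(1-\delta_a)\le\sum\delta_a$. For the negative part, regard $F(z-v)$ as the distribution function of a maximum of independent variables in $[-\infty,\infty)$. It is finite and attained at $a$ with probability $\int Fd_a\,dv$, and it then decreases by at most $|J_a|$.

Adding the truncated row changes $Fd_a$ to at most $CF^{1/2}d_a$. Since $\eta/\theta\ge n^{1/r}$, the integrated cost of truncating a Gaussian row is $o(1/n)$.

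Now start with $(A,V,\mu)=(e^{u^2/2},u^2,u^2)$, and call the resulting function $F_0$. By (8), $g\le\varpi$ initially. Put
$$V_*=\rho^{-1}b^{-1/2}\to\infty,\qquad n_*=\lceil V_*/\theta^2\rceil=o(n).$$
Fix a sign in (14), and replace the rows of $S$ as follows.

- Each of the last $n_*$ rows is replaced by a row of *independent* $N(-\theta^2/2,\theta^2)$ variables, which is then integrated out. Averaging $g$ sends $(V,\mu)$ to $(V+\theta^2,\mu+\theta^2/2)$. For the plus sign, concavity of $\chi$ gives the required lower bound on the averaged $F$. For the minus sign there is equality, because $g\le1/4$ throughout.
- Each of the other rows is replaced by a correlated Gaussian row, which is kept.

The deformation changes $V$ by a factor $1+O(b^{1/3}\theta)$ in the first phase, and by $O(n\lambda)=o(V_*)$ in the second. It changes $\log A$ by
$$O\{b^{1/3}\theta\log(1/\rho)+n\lambda/V_*\}=o(1).$$
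So the parameters stay in the range of Step 1. By (6) and $d_a\le Ce^{hz_a}$, the total integrated error is
$$O(\Delta_n+\eta+\rho V_*+x^2s^{-\epsilon_0})+o(1)=o(1).$$

Let $F^\pm$ be the final functions, and let $\xi+t$ be a sum of $n-n_*$ Gaussian rows. We have shown that
$$\mathbb EF^+(\xi-v)-e(v)\le\mathbb EF_0(S-t-v)\le\mathbb EF^-(\xi-v)+e(v),$$
where $e\ge0$ and $\int_{-1}^\infty e(v)\,dv\to0$. The same argument gives the same bounds for $S^G$.

*Step 4: The two bounds agree.* The final parameters share $\mu=u^2+n_*\theta^2/2$, and satisfy $A^+/A^-\to1$ and $V^\pm/V_*\to1$. For any parameters between them, put $z=\xi-v$, $F^{(a)}=F/\{1-p(z_a)\}$ and $g_a=g(z_a)$. Define
$$I_0=\int_{-1}^\infty\sum_a\mathbb E[F^{(a)}\chi'(g_a)g_a]\,dv,\qquad I_1=\int_{-1}^\infty\sum_a\mathbb E[F^{(a)}\chi'(g_a)g_a\mathcal E_a]\,dv.$$
Both are finite. We show that $I_1\le C/V$.

At each point, either $g'\ge g/2$ or $\mathcal E\ge1/4$. Hence $I_0\le2+4I_1$.

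Put $k(z)=\chi'(g)Ae^z\psi'$, so that $|k|\le\chi'(g)g\sqrt{\mathcal E}$. Wherever $\chi''(g)\ne0$, (9) gives $\psi'<0$. Consequently
$$\chi'(g)g\,(\mathcal E-2/V)\le k'-k.$$
Let $\varsigma^2=(n-n_*)\theta^2\sim x^2$ and $\Omega_a=\xi_a+n_*\theta^2/2$. Gaussian integration by parts gives
$$\mathbb E[F^{(a)}(k'-k)(z_a)]=\mathbb E\Big[F^{(a)}k(z_a)\Big(\frac{\Omega_a}{\varsigma^2}+\sum_{a'\ne a}\rho_{aa'}d_{a'}\Big)\Big].$$

We have $|k|\le Cp$ and $\sum_aF^{(a)}p(z_a)\le CF^{1/2}$. After summation and integration, the correlation terms thus contribute $O(\rho+s^{-\epsilon_0})=O(1/V)$.

For the other term, put $y_*=\varsigma^2/\sqrt V$ and use
$$\frac{\sqrt{\mathcal E}\,|\Omega_a|}{\varsigma^2}\le\frac{\mathcal E}4+\frac1V+\frac{\Omega_a^2}{Vy_*^2}\mathbf 1\{|\Omega_a|>y_*\}.$$
Under the tilt $e^{\xi_a+t}$, the variable $\Omega_a$ is $N(0,\varsigma^2)$. By (2), the last summand contributes at most
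$$\frac{Ce^{C\rho L}}V\int_{-1}^\infty e^{-v}\int_{|w|>y_*}\frac{w^2}{y_*^2}\psi(w-v+u^2)\,dw\,dv\le\frac{Ce^{C\rho L}}V\big(e^{-cy_*}+e^{-cy_*^2/V}\big).$$
Here we used that $\psi_0$ has exponential tails. Both $y_*$ and $y_*^2/V$ are of larger order than $\rho L\ge1$, so this is $o(1/V)$.

Altogether $I_1\le I_1/4+(3I_0+C)/V$, whence $I_1\le C/V$. Now $g\le V\mathcal Eg$ and $|\partial_Vg|\le C\mathcal Eg$. Interpolating in $(\log A,V)$ shows that $\int_{-1}^\infty|\mathbb EF^+(\xi-v)-\mathbb EF^-(\xi-v)|\,dv\to0$. With Step 3,
$$\int_{-1}^\infty|\mathbb EF_0(S-t-v)-\mathbb EF_0(S^G-t-v)|\,dv\to0.$$

*Step 5: Removing the smoothing.* Let the random set $\mathcal T$ contain each signed index independently with probability $\varpi$. Let the $\zeta_a$ be i.i.d., each the sum of independent standard logistic and standard normal variables. Define
$$U(u)=\max\Big\{-1,\ \max_{a\in\mathcal T}(S_a-t+u\zeta_a)\Big\},$$
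and define $U^G(u)$ likewise from $S^G$. By (8), Step 4 says that the Wasserstein distance between $U(u)$ and $U^G(u)$ tends to zero for each $u\in(0,3/4]$.

From now on constants do not depend on $u$. Evaluating at the maximizer for $u=0$ gives $\mathbb E\{U(0)-U(u)\}_+\le Cu$, and similarly for $U^G$. Lemma 9 gives $\mathbb E\{U^G(u)-U^G(0)\}\le Cu$. Since $U$ is convex in $u$, for $u\le3/8$,
$$\mathbb E|U(u)-U(0)|\le\mathbb E\{U(2u)-U(u)\}+Cu\le Cu+o(1).$$
Letting $u\downarrow0$, we see that the Wasserstein distance between $U(0)$ and $U^G(0)$ also tends to zero.

By (15), the distribution function of $U^G(0)$ is uniformly Lipschitz on $(-1,\infty)$. So the two distribution functions differ by $o(1)$ at each $v>-1$. Their values are the probability generating functions, at $1-\varpi$, of the numbers of coordinates exceeding $t+v$. The difference of these generating functions is analytic and bounded on the unit disc, and it tends to zero on $[3/4,1)$. By Vitali's theorem it tends to zero at the origin. This proves (i).

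For (ii), take $u=3/4$. The two Wasserstein limits and Lemma 9 give $\mathbb E|U(u)-U(0)|\le C$. The initial kernel satisfies $p(z)\ge c\min(1,e^{4z/3})$. So, given $S$, the event $U(u)\ge\frac34\log\Lambda$ has probability at least some $c>0$. As $U(0)\le(M-t)_+$, we obtain
$$\mathbb E\big\{\tfrac34\log\Lambda-(M-t)_+\big\}_+\le C.\qquad∎$$

### 5.4. Proof of Theorem 3

The example is a skewed version of the two-level random energy model; see Bovier and Kurkova (2004).

*Step 1: The population.* Let $r=q/2$ and $b=\rho^{-1/(r-2)}$. At $\rho=1/L$ we have $\Delta_n\to0$. We may therefore decrease $\rho$ until $\Delta=\Delta_n$ diverges so slowly that $\Delta^2=o\{\min(b,\rho L)\}$. For $x=\bar x(s)+O(\rho\sqrt L)$, the relations (2) then hold, and $\Delta b\theta\to0$.

Divide $\{2,\dots,m\}$ into $s_1=\lceil e^{\rho L/4}\rceil$ blocks of size $s_2=\lfloor s/s_1\rfloor$ or $s_2+1$. Let the $\varepsilon_j$ be independent signs. Give the blocks i.i.d. bounded variables $\upsilon_l$ with first three moments $0,1,1$.

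With probability $\pi=\rho/b^2=b^{-r}$ a row is *special*, and then $X_1=\varepsilon_1\sqrt b$ and $X_j=\varepsilon_1\sqrt b\,\upsilon_l$ for $j$ in block $l$. Otherwise $X_1=\varepsilon_1$ and $X_j=\varepsilon_1\varepsilon_j$.

The variances tend to one, and (C1) holds after standardization. The products $X_1X_j$ are centered with variance $\tau=1+\rho-\pi$. Their correlation is $\rho'=\rho/\tau\le\rho$ within blocks and zero between blocks. Since $n\pi=\rho x^2/(b\theta)^2\to\infty$, we have $b\le n^{1/r}$, and no observation is large.

*Step 2: The Gaussian maximum.* Put $x_i=\bar x(s_i)$ for $i=1,2$, and
$$x_0=\sqrt{\rho'}\,x_1+\sqrt{1-\rho'}\,x_2,\qquad x=x_0+\sqrt\Delta/x_0.$$
Then $x=\bar x(s)+O(\rho\sqrt L)$ and $x\sqrt{\rho'}\sim2x_1$. Condition on the standard normal block factors $\mathcal N_l$. A union bound and the log-concavity of $\bar\Phi$ bound $P(\max G_\alpha>x)$ by
$$2e^{-(1+o(1))\sqrt\Delta}\sum_{l\le s_1}\exp\{(2+o(1))x_1(\mathcal N_l-x_1)\}.$$
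The sum is $O_P(1)$. Indeed, $\max\mathcal N_l\le x_1+O_P(1/x_1)$, and for each fixed $z$ the terms with $\mathcal N_l\le x_1+z/x_1$ have bounded total mean. By symmetry, $P(\max|G_\alpha|\le x)\to1$.

*Step 3: The likelihood maximum.* Take the plus sign and condition on the set of special rows. Let $K_1$ and $K_2$ be the cumulant generating functions of the special and ordinary parts of $S_a$. The number of special rows is $n\pi+O_P(\sqrt{n\pi})$, and $(b\theta)^2\sqrt{n\pi}\to0$. Hence, uniformly for $0\le h\le2$,
$$K_1(h)=\tfrac12h(h-1)\rho'x^2+\tfrac16h(h-1)(h-2)\Delta'+o_P(1),$$
where $\Delta'\sim\rho x^2b\theta\asymp\Delta$. The expansion also holds after differentiation.

The choice of $\kappa_a$ gives $K_1'(1)+K_2'(1)=t+o_P(1)$. Moreover $K_2(1)=0$ and $K_2''=(1-\rho')x^2\{1+O_P(\theta)\}$. Thus
$$K_2(h)=\tfrac12h(h-1)(1-\rho')x^2+O_P\{\Delta|h-1|+x^2\theta(h-1)^2\}.$$

Solve $h_iK_i'(h_i)-K_i(h_i)=x_i^2/2$. Then $h_1\to1/2$ and $h_2=1+O_P(\rho)$. Write $K_i'(h_i)=\{K_i(h_i)+x_i^2/2\}/h_i$ and use the inequality of arithmetic and geometric means. This gives
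$$K_1'(h_1)+K_2'(h_2)\ge xx_0-t+(1/8+o_P(1))\Delta'=t+(1/8+o_P(1))\Delta'.$$

Choose the best block, and then the best coordinate within it. By Lemma 10, $\max_aS_a$ is at least this value minus $O_P(1)$. The second implication in (5) gives $P(T_n>x)\to1$. ∎

## 6. Some auxiliary results

### 6.1. Deterministic bounds for empirical likelihood

**Lemma 7.** *There are constants $C_1,C_2$ such that, on $\mathcal G_\alpha$:*

(i) *if $\ell_\alpha>t$, then $S_a+3O_a+C_2\Xi_a\ge t$ for one of the two signs;*

(ii) *if $\ell_\alpha\le t$ and no observation is large, then $S_a\le t+C_2\Xi_a$ for both signs.*

*Proof.* We drop $a$ and $\alpha$. Both parts use the identity
$$\phi(w)=\log(1+y)-wy+\phi(w(1+y)).$$

(i) Choose the sign with $\sum y_k\ge0$. We may suppose $S<t$, and then $0<t-S\le(1+o(1))x^2$. For $|\nu|\le2$, put $w_k=1/(1+\theta|Z_k|)$ for large observations, and $w_k=(1+\nu y_k)/(1+y_k)$ for the others. Then $\sum w_k\ge n/2$ and
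$$\theta\sum w_kZ_k=N+O(|\nu|x^2+j),\qquad\sum w_ky_k=(S-t)-(R-t)+(1+o(1))\nu x^2.$$
The weighted mean is $O(\theta)$. The value of $f$ there, multiplied by $\pm\kappa\theta\sum w_k$, equals
$$\sum w_ky_k+O(j+\theta|N|^2/x^2+\theta\nu^2x^2).$$
This is negative at $\nu=-2$ and positive at $\nu=2$. At a root,
$$\nu^2x^2\le1.1(t-S)^2/x^2+C(j+\Xi).$$
Evaluating the cost of these weights by the identity gives
$$\begin{aligned}t<\ell&\le S+(\tfrac12+o(1))\nu^2x^2+C(j+\Xi)+\sum_{\text{large}}\log(1+\theta|Z_k|)\\&\le S+0.6(t-S)+C(j+\Xi)+\sum_{\text{large}}\log(1+\theta|Z_k|).\end{aligned}$$
Rearranging proves (i).

(ii) We have $(v-1)z\le\phi(v)+z^2$ for $v>0$ and $|z|\le1/2$. Suppose $\Gamma=\sum\phi(v_k)\le Cx^2$ and $|z_k|\le2|Z_k|$. Applying this inequality to the coordinates of $\pm\sqrt{\Gamma/n}\,z_k$ gives
$$\Big|\sum(v_k-1)z_k\Big|\le C\sqrt{n\Gamma}.$$

Take feasible weights with sum $n$ and cost at most $x^2$. With $v=w$, the last bound gives $|\sum w_kZ_k|\le Cn\theta$.

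Now take $v_k=w_k(1+y_k)$. The identity shows that the cost is $S-\sum w_ky_k+\Gamma$, so $\Gamma\le Cx^2$. Hence $\theta|\sum w_kZ_k|\le|N|+Cx\sqrt\Gamma$. The constraint then implies
$$\Big|\sum w_ky_k\Big|\le C\theta(|N|^2/x^2+\Gamma).$$
The cost is therefore at least $S-C\Xi$. ∎

### 6.2. Gaussian maxima

We use two published inequalities for vectors with standard normal marginals. The first is Nazarov's inequality (see Chernozhukov, Chetverikov and Kato, 2017). In dimension $d$,
$$P(z<\max_iG_i\le z+\varepsilon)\le\varepsilon(\sqrt{2\log d}+2).\tag{15}$$
The second is due to Li and Shao (2002). If $G$ and $G'$ have correlations $r_{ij}$ and $r'_{ij}$, then
$$P(\max G_i\le z)-P(\max G_i'\le z)\le\frac1{2\pi}\sum_{i<j}(\arcsin r_{ij}-\arcsin r'_{ij})_+\exp\Big(-\frac{z^2}{1+\max(|r_{ij}|,|r'_{ij}|)}\Big).$$

**Lemma 8.** *Under (C2), $\max|G_\alpha|=\bar x(s)+O_P(\rho\sqrt L)$.*

*Proof.* The upper bound is a union bound. For the lower bound, compare with a vector $G'$ having constant correlation $\rho$. When $z^2\sim2L$, the error in the Li–Shao inequality vanishes by (C2). Since $\rho L\ge1$,
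$$\max G'_\alpha=\sqrt{1-\rho}\,\bar x(s)+O_P(\sqrt\rho+L^{-1/2})=\bar x(s)+O_P(\rho\sqrt L).\qquad∎$$

The next proof counts the coordinates near the maximum. Related counts appear in Chernozhukov and Chetverikov (2026) and Su and Zhao (2026).

**Lemma 9.** *In the notation of Section 5.3, $\mathbb E\{U^G(u)-U^G(0)\}\le Cu$ for $0<u\le3/4$.*

*Proof.* Condition on $\mathcal T$, and put $z_a=S_a^G-t-U^G(0)\le0$ for $a\in\mathcal T$. Since $\mathbb Ee^{0.9\zeta_a}<\infty$ and $0.9/u\ge1.2$, Jensen's inequality bounds the left side by
$$Cu\,\mathbb E\log\Big(2+\sum_{a\in\mathcal T}e^{1.2z_a}\Big).$$
We show that this expectation is bounded.

Indices with $S_a^G\le t-\epsilon_0L/4$ contribute at most $Cs^{1-\epsilon_0/20}e^{-t}\to0$ to the mean of the sum. By (6), the probability that a pair in $\mathcal B$ lies above this level is at most $s^{-\epsilon_0/2}$. The logarithm is always $O(L)$, so this event can be ignored. It remains to treat indices that exceed all their partners in $\mathcal B$.

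Suppose such an index has $z_a\ge-z$, where $z>0$. It becomes the unique maximizer in $\mathcal T$ when $(G_{a'})$ is shifted by $(\nu\rho_{aa'})$, with $\nu=1.05z/x$. By the Gaussian change of measure formula, the expected number of such indices is at most
$$\mathbb E\exp(\nu\max_aG_a-\nu^2/2)\le\exp(\nu\sqrt{2\log(2s)})\le e^{1.1z}.$$
The first inequality here is Gaussian concentration. Integration against $1.2e^{-1.2z}dz$ completes the proof. ∎

### 6.3. A lower bound by tilting

**Lemma 10.** *Let $S$ be a sum of i.i.d. variables bounded by $o(1)$, with variance $\varsigma^2\to\infty$ and cumulant generating function $K$. Let $h$ stay in a compact subset of $(0,\infty)$. If $s'e^{K(h)-hK'(h)}\ge c\varsigma$, then the maximum of $s'$ independent copies of $S$ is at least $K'(h)-O_P(1)$.*

*Proof.* Under the tilt $e^{hS-K(h)}$, the variance is $(1+o(1))\varsigma^2$ and the Berry–Esseen error is $o(1/\varsigma)$. For fixed $z$, the interval $[K'(h)-z,\,K'(h)-z+1]$ thus has tilted probability at least $c/\varsigma$. Hence $P(S\ge K'(h)-z)\ge ce^{hz}/s'$, with $c$ independent of $z$. Independence gives the result. ∎
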